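# Operator surrogates without input smoothness: holomorphy, deformation stability and sample complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study surrogates for nonlinear operators from the unit ball of $L^\infty(\mathbb T^d)$ to $L^2(\mathbb T^d)$, with inputs and outputs resolved on $n$ pixels. The inputs have no smoothness and no coefficient decay. The operator is assumed to be bounded and holomorphic on a uniform complex neighbourhood of the ball, and Hölder stable under small Lipschitz deformations of $\mathbb T^d$. We construct one linear space of convolutional polynomial surrogates, of dimension $(\varepsilon^{-1}\log n)^{O(\log(1/\varepsilon))}$, which approximates every such operator uniformly to accuracy $\varepsilon$. A randomized method attains this accuracy with a number of operator evaluations of the same form. Least squares attains it in mean square, from noisy data with any input distribution. At fixed accuracy, the numbers of samples and trainable parameters are thus polylogarithmic in the resolution. For small $\varepsilon$ and $n\ge1/\varepsilon$, the uniform bounds are optimal for this class up to the constant in the exponent. Holomorphy alone requires $n^{c\log(1/\varepsilon)}$ evaluations, and stability with Lipschitz continuity requires $e^{cn}$. We verify the assumptions for diffusion equations on the torus and on Lipschitz domains.

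## 1 Introduction

Operator surrogates are meant to work at any resolution: refining the mesh should not call for many more parameters or training data. For nonlinear operators, the usual justification is that the inputs are smooth, so that fine scales hardly matter. This does not apply to composites or porous media. There, oscillations of a coefficient at the pixel scale change the solution at order one, and the operator depends on $n$ variables of equal importance. We show that near independence of the resolution persists in this situation, for a geometric reason.

### 1.1 Existing results

Herrmann, Schwab and Zech [1] proved algebraic expression rates for neural and spectral surrogates of holomorphic operators. They built the spectral surrogates from finitely many evaluations of the operator. Their rates come from the decay of the encoded input, and their diffusion example needs coefficients in $H^\alpha(\mathbb T^d)$ with $\alpha>3d/2$.

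Later work includes optimal sampling rates [2], statistical upper and lower bounds [3, 4], and nearly optimal Kolmogorov widths of holomorphic images [5]. These results also require anisotropy or decaying input widths. Finite differentiability leads to a curse of complexity [6]. The survey [7] asks for practically relevant operator classes with low sample complexity. Operator learning for discontinuous microstructures is studied in [8].

For *linear* operators, spatial structure can replace input smoothness. The source-to-solution map of an elliptic equation can be recovered from polylogarithmically many input-output pairs [9, 10]. See [11] for pseudodifferential operators. Bounded scalar polynomials of fixed degree on $\{\pm1\}^n$ can be learned from $O(\log n)$ samples, in mean square under the uniform distribution [12].

Stability under deformations was proposed by Mallat [13] as a principle behind convolutional representations. Bietti, Venturi and Bruna [14] quantified a resulting gain in effective sample size for kernel regression. Shape holomorphy [15, 16] is a much stronger form of regularity under deformations, and is used there to treat the domain as an input. We need only Hölder continuity in the deformation.

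### 1.2 Contributions

For small $\varepsilon$ and $n\ge1/\varepsilon$, we prove the following bounds on the number of evaluations that a randomized method needs to reach uniform accuracy $\varepsilon$ on $n$ pixels.

| Assumptions on the operator | Number of evaluations |
|---|---|
| Lipschitz and deformation stable | at least $e^{cn}$ |
| Holomorphic | at least $n^{c\log(1/\varepsilon)}$ |
| Holomorphic and deformation stable | $(\varepsilon^{-1}\log n)^{\Theta(\log(1/\varepsilon))}$ |

The upper bound rests on a structure theorem: every holomorphic, deformation stable operator is close to a linear combination of a fixed family of multiscale convolutional networks. No differential equation, locality or kernel estimate is assumed.

The main step is to average the operator over a random deformation with equal gradient variance on all dyadic scales. Stability implies that the operator changes little. Up to a negligible error, however, the averaged Taylor kernels are analytic in the positions of well separated clusters of pixels, and can therefore be compressed.

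Smoothing by averaging over a group goes back to Gårding and Nelson [17]. The link between regularity under conjugation and kernel structure recalls the theorems of Beals and Cordes [18]. Expansions for separated clusters come from the fast multipole method [19].

### 1.3 Layout

Section 2 describes the setting and Section 3 states the results. Section 4 proves the structure theorem, Section 5 constructs surrogates from data, and Section 6 proves the lower bounds. Section 7 treats diffusion equations.

### 1.4 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mathbb Z_M=\mathbb Z/M\mathbb Z$. The Euclidean norm is $|\cdot|$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. Unless stated otherwise, the positive constants $c,C,\varepsilon_0$ depend only on $d$ and on the parameters $\rho,\gamma$ of Assumption 3.1. The values of $c$ and $C$ may change from line to line.

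## 2 Setting

### 2.1 Framework

We consider operators $\mathcal G:\mathcal B\to\mathcal Y$, where
$$\mathcal B=\{a\in L^\infty(\mathbb T^d;\mathbb R):\|a\|_\infty\le1\},\qquad \mathcal Y=L^2(\mathbb T^d;\mathbb R).$$
Vector-valued outputs are treated componentwise. A real functional is identified with an operator whose outputs are constant functions.

### 2.2 Encoder and decoder

Let $J\ge1$, $h=2^{-J}$ and $n=2^{Jd}$. The pixels are $Q_y=h(y+[0,1)^d)$ for $y\in\mathbb Z_{2^J}^d$. Let $\mathcal Y_n$ be the space of functions that are constant on each pixel, and let $\Pi_n$ be the orthogonal projection onto it. The encoder takes pixel averages, and the decoder returns the corresponding element of $\mathcal Y_n$.

The resolved inputs form the unweighted cube $\mathcal B_n=\mathcal B\cap\mathcal Y_n\cong[-1,1]^n$. We write $a_y$ for the value of $a\in\mathcal B_n$ on $Q_y$, and measure errors by
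$$\|F\|_n=\sup_{a\in\mathcal B_n}\|\Pi_nF(a)\|_{\mathcal Y}.$$
For a target accuracy $\varepsilon$, set
$$L=\log(1/\varepsilon),\qquad \Lambda=\varepsilon^{-1}\log_2n .$$

### 2.3 Deformations

For a Lipschitz field $v:\mathbb T^d\to\mathbb R^d$, let $\|v\|=\|v\|_\infty+\|Dv\|_\infty$. If $\|v\|\le\delta_0:=1/(4d)$, then $\Phi_v=\mathrm{id}+v$ is a bi-Lipschitz map of $\mathbb T^d$ onto itself, with Jacobian determinant in $[1/2,2]$. Define
$$\mathcal G^v(a)=\mathcal G(a\circ\Phi_v^{-1})\circ\Phi_v .$$

## 3 Main results

**Assumption 3.1.** Fix $\rho,\gamma\in(0,1]$.

- **(H)** $\mathcal G$ has a holomorphic extension, bounded by $1$ in $L^2(\mathbb T^d;\mathbb C)$, to the open $\rho$-neighbourhood of $\mathcal B$ in $L^\infty(\mathbb T^d;\mathbb C)$.
- **(S)** $\|\mathcal G^v(a)-\mathcal G(a)\|_{\mathcal Y}\le\|v\|^\gamma$ for all $a\in\mathcal B$ and $\|v\|\le\delta_0$.

Let $\mathfrak G$ be the class of these operators. Other constants in (H) and (S) are covered by rescaling $\mathcal G$. Throughout, $0<\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ sufficiently small.

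### 3.1 Worst-case error for convolutional surrogates

**Theorem 3.2.** *For every $n=2^{Jd}$ there are at most $\Lambda^{CL}$ polynomial maps $\mathcal B_n\to\mathcal Y_n$ of degree at most $CL$ whose span $\mathcal W$ satisfies*
$$\sup_{\mathcal G\in\mathfrak G}\ \inf_{W\in\mathcal W}\|\mathcal G-W\|_n\le\varepsilon .$$
*Each of these maps is given explicitly by one fixed mask and at most $CL$ shifts, pointwise products, strided convolutions and transposed strided convolutions. It can be evaluated in $CLn$ arithmetic operations.*

The surrogates are both polynomials and convolutional networks with product units. Only the coefficients of the final linear combination depend on $\mathcal G$.

### 3.2 Worst-case error from inexact evaluations

**Theorem 3.3.** *There is a nonadaptive randomized method that evaluates $\mathcal G$ at $N\le\Lambda^{CL}$ inputs in $\mathcal B$ and returns $\tilde{\mathcal G}\in\mathcal W$, linear in the data, such that*
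$$\mathbb E\|\mathcal G-\tilde{\mathcal G}\|_n\le\varepsilon\qquad\text{for all }\mathcal G\in\mathfrak G.$$
*This remains true if every evaluation has an error of norm at most $1/N$.*

The training inputs are randomly deformed pixel functions.

### 3.3 Mean-square error from random data

Let $\mu$ be any probability measure on $\mathcal B_n$. Suppose we observe $N$ i.i.d. pairs $(a_i,Y_i)$ with $a_i\sim\mu$ and $Y_i=\Pi_n\mathcal G(a_i)+\xi_i$. Given $a_i$, the noise $\xi_i\in\mathcal Y_n$ has mean zero and covariance at most $\varsigma^2\,\mathrm{Id}$.

Let $\hat W$ minimize $\sum_i\|Y_i-W(a_i)\|_{\mathcal Y}^2$ over $\mathcal W$, with least coefficient norm in a fixed basis. Let $\tilde{\mathcal G}(a)$ be the projection of $\hat W(a)$ onto the unit ball of $\mathcal Y_n$.

**Theorem 3.4.** *For every $\mathcal G\in\mathfrak G$,*
$$\mathbb E\int\|\Pi_n\mathcal G(a)-\tilde{\mathcal G}(a)\|_{\mathcal Y}^2\,d\mu(a)\le4\varepsilon^2+\frac{(8+2\varsigma^2)\dim\mathcal W}{N+1}.$$

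For $\varsigma\le1$, a root mean square error of $3\varepsilon$ therefore needs only $\Lambda^{CL}$ samples and $n\Lambda^{CL}$ arithmetic operations.

### 3.4 Lower bounds

Consider measurable randomized methods that choose at most $N$ inputs in $\mathcal B$ adaptively, observe the full outputs exactly, and return an arbitrary surrogate. For a class $\mathfrak C$, let $N(n,\varepsilon;\mathfrak C)$ be the least $N$ for which such a method achieves $\sup_{\mathcal G\in\mathfrak C}\mathbb E\|\mathcal G-\tilde{\mathcal G}\|_n\le\varepsilon$.

Let $\mathfrak H$ be the class defined by (H) alone. Let $\mathfrak L$ consist of the operators that satisfy (S), are bounded by $1$, and are $1$-Lipschitz with respect to the $L^2$ norm.

**Theorem 3.5.** *If $n\ge1/\varepsilon$, then*
$$\Lambda^{cL}\le N(n,\varepsilon;\mathfrak G)\le\Lambda^{CL},\qquad N(n,\varepsilon;\mathfrak H)\ge n^{cL},\qquad N(n,\varepsilon;\mathfrak L)\ge e^{cn}.$$
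*Moreover, every linear space with the approximation property of Theorem 3.2 has dimension at least $\Lambda^{cL}$.*

### 3.5 Removing the projections

For $a\in\mathcal B$, put $\omega_a(h)=\sup_{|z|_\infty\le h}\|a(\cdot+z)-a\|_{L^1}$. Consider the additional condition

- **(C)** $\|\mathcal G(a)-\mathcal G(a')\|_{\mathcal Y}\le\|a-a'\|_{L^1}^\gamma$ for all $a,a'\in\mathcal B$.

**Corollary 3.6.** *For operators in $\mathfrak G$ satisfying (C), a randomized method achieves $\mathbb E\sup_{a\in\mathcal A}\|\mathcal G(a)-\tilde{\mathcal G}(a)\|_{\mathcal Y}\le2\varepsilon$ with*

1. *$\Lambda^{CL}$ evaluations, if $\mathcal A=\mathcal B_n$;*
2. *$\exp(C'L^2)$ evaluations, if $\mathcal A$ consists of all $a\in\mathcal B$ with $\omega_a(h)\le r(\log(1/h))^{-\alpha}$ for $h\le1/2$. Here $r,\alpha>0$, and $C'$ also depends on them.*

*Proof.* For a constant field $z$ we have $\mathcal G^z(a(\cdot+z))=\mathcal G(a)(\cdot+z)$. Hence (S), (C) and boundedness give
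$$\|\mathcal G(a)(\cdot+z)-\mathcal G(a)\|_{\mathcal Y}\le C(h+\omega_a(h))^\gamma\qquad\text{for }|z|_\infty\le h.$$
We also have $\|g-\Pi_ng\|_{L^p}\le2^{d/p}\sup_{|z|_\infty\le h}\|g(\cdot+z)-g\|_{L^p}$. Using this with $p=1$ and $p=2$ yields
$$\|\mathcal G(a)-\Pi_n\mathcal G(\Pi_na)\|_{\mathcal Y}\le C(h+\omega_a(h))^\gamma .$$
Apply Theorem 3.3 on a grid with $n'$ pixels for which the right side is at most $\varepsilon$, and compose the surrogate with $\Pi_{n'}$. In case 1 one can take $n'\le(n/\varepsilon)^C$. In case 2 one can take $\log n'\le C'\varepsilon^{-1/(\alpha\gamma)}$. ∎

## 4 Proof of Theorem 3.2

Set
$$\delta=(\varepsilon/8)^{1/\gamma},\qquad\sigma=\delta\Lambda^{-3},\qquad m=\lceil\Lambda^4\rceil,$$
and let $B=2^b$ be the least power of two with $B\ge\Lambda^5/\sigma$. Then $\delta<\delta_0$, $J\le\Lambda$ and $B\le\Lambda^C$. We repeatedly use that $\Lambda\ge1/\varepsilon_0$ is large.

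### 4.1 Reduction to bounded degree

The Taylor series of $\mathcal G$ at zero need not converge on $\mathcal B$. We resum it by a conformal map, a classical device used also in [20].

Let $\mathcal U\subset\mathbb C$ be the $\rho$-neighbourhood of $[-1,1]$. Let $\varphi$ map the unit disc conformally onto $\mathcal U$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ has real coefficients and $q=\varphi^{-1}(1)\in(0,1)$. Choose $K$ with $1\le K\le CL$ and $2q^{K+1}/(1-q)\le\varepsilon/8$. In particular $K+1\le\Lambda$.

For a holomorphic, Banach space valued function $f$ on $\mathcal U$, let $\mathcal Lf$ be the Taylor polynomial of degree $K$ of $f\circ\varphi$, evaluated at $q$. Cauchy's estimates give
$$\|f(1)-\mathcal Lf\|\le\frac{q^{K+1}}{1-q}\sup_{\mathcal U}\|f\|,\qquad \mathcal Lf=\sum_{k=0}^Kw_k\frac{f^{(k)}(0)}{k!},\qquad |w_k|\le\frac{2^k}{1-q}, \tag{4.1}$$
where $w_k=\mathcal L(\lambda\mapsto\lambda^k)$ is real.

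Fix $\mathcal G\in\mathfrak G$. For $\|v\|<\delta$, the operator $\mathcal G^v$ satisfies (H) with bound $2$. Put
$$T_k^v=\frac1{k!}D^k\mathcal G^v(0),\qquad P^v(a)=\sum_{k=0}^Kw_kT_k^v[a,\dots,a].$$
Apply (4.1) to $\lambda\mapsto\mathcal G^v(\lambda a)$ and use (S). This gives
$$\|\mathcal G-P^v\|_n\le\varepsilon/4. \tag{4.2}$$

A *configuration* is a tuple $y=(y_0,\dots,y_k)\in(\mathbb Z_{2^J}^d)^{k+1}$. Define the kernel
$$\kappa^v(y)=\int_{Q_{y_0}}T_k^0\big[1_{\Phi_v(Q_{y_1})},\dots,1_{\Phi_v(Q_{y_k})}\big](\Phi_v(s))\,ds. \tag{4.3}$$
For $a\in\mathcal B_n$ we then have
$$\Pi_nT_k^v[a,\dots,a]=n\sum_y\kappa^v(y)\,a_{y_1}\cdots a_{y_k}1_{Q_{y_0}}. \tag{4.4}$$
Cauchy's estimates and polarization give $|\kappa^v(y)|\le2(e/\rho)^k$.

The kernel is continuous in $v$. Indeed, with $w=(v'-v)\circ\Phi_v^{-1}$ we have $\|w\|\le2\|v'-v\|$ and $\mathcal G^{v'}(a)=\mathcal G^w(a\circ\Phi_v^{-1})\circ\Phi_v$. Thus (S) makes $v\mapsto\mathcal G^v(a)$ continuous for $a\in\mathcal B$. Vitali's theorem in the variable $\lambda$, followed by polarization, transfers this to $\kappa^v(y)$.

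### 4.2 A random deformation

Define the entire periodic functions
$$g_j(x)=\sum_{l\in\mathbb Z^d}e^{-4^j(x+l)\cdot(x+l)},\qquad\Gamma=\sum_{j=0}^J4^{-j}g_j .$$
Since $\hat g_j(\xi)=\pi^{d/2}2^{-jd}e^{-\pi^24^{-j}|\xi|^2}$, all Fourier coefficients of $\Gamma$ are positive. Taking the term with $2^j$ comparable to $1+|\xi|$ shows that
$$\hat\Gamma(\xi)\ge c(1+|\xi|)^{-d-2}\qquad\text{for }|\xi|_\infty\le2^J. \tag{4.5}$$

Let $X$ be a centred Gaussian field on the grid $h\mathbb Z^d/\mathbb Z^d$, with $d$ independent components of covariance $\Gamma(x-x')$. Let $V$ be the piecewise multilinear interpolant of $\sigma X$.

We have $\|\Gamma\|_\infty+\|D^2\Gamma\|_\infty\le CJ$. So the components of $X$ and their difference quotients along grid edges have variance at most $CJ$. For the event $\Omega=\{\|V\|<\delta\}$, a union bound gives
$$\mathbb P(\Omega^c)\le Cn\exp\Big(-\frac{c\delta^2}{\sigma^2J}\Big)\le e^{-\Lambda^4}. \tag{4.6}$$
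Put $P=\mathbb E[1_\Omega\Pi_nP^V]$ and $\bar\kappa=\mathbb E[1_\Omega\kappa^V]$. By (4.2) and (4.6),
$$\|\mathcal G-P\|_n\le\varepsilon/3. \tag{4.7}$$

We will construct $\mathcal W$, independently of $\mathcal G$, so that
$$\inf_{W\in\mathcal W}\|P-W\|_n\le e^{-\Lambda^3}. \tag{4.8}$$
If $J\le b$, take all monomials in (4.4) with $k\le K$. There are at most $(B^d+1)^{K+1}\le\Lambda^{CL}$ of them, and each is a mask times a product of shifts of $a$. From now on assume $J>b$.

### 4.3 A partition of the configurations

Fix $k\le K$ and let $I=\{0,\dots,k\}$. For $0\le j\le J+1$, write
$$[y_i]_j=\lfloor2^{j-J}y_i\rfloor\in\mathbb Z_{2^j}^d.$$
For $b\le j\le J$, *link* $i$ and $i'$ at level $j$ if $[y_i]_j$ and $[y_{i'}]_j$ have periodic maximum-norm distance at most $B$. Let $\pi_j$ be the partition of $I$ into connected components. A link at level $j+1$ implies a link at level $j$. Thus the partitions become finer as $j$ grows, and $\pi_b=\{I\}$.

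The sets occurring in these partitions are the *clusters* of $y$. They form a tree with root $I$ and at most $2k+1$ nodes. For a cluster $S$, let $j_S$ be the largest $j\le J$ with $S\in\pi_j$. The leaves are the clusters with $j_S=J$. Define the *anchor* and the *pattern* of $S$ by
$$z_S=[y_{\min S}]_{j_S},\qquad o_{S,i}=[y_i]_{j_S+1}-2z_S\quad(i\in S).$$
A *cell* is a maximal set of configurations with the same clusters, the same levels $j_S$, the same patterns, and the same value of $[y_0]_b$.

For the root, and for a child $S'$ of $S$, put
$$p_I=z_I,\quad r_I=2^{-b},\qquad p_{S'}=z_{S'}-2^{j_{S'}-j_S}z_S,\quad r_{S'}=2^{-j_S-1}.$$

**Lemma 4.1.** *There are at most $\Lambda^{CL}$ cells. On each cell, $y\mapsto(p_S)_S$ is a bijection onto a product $\prod_SR_S$. Each $R_S\subset\mathbb Z_{2^{j_S}}^d$ lies in a cube with $2^{j_S}r_S$ consecutive points per side.*

*Proof.* If $S'$ is a child of $S$, then
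$$2z_S+o_{S,i}=\big\lfloor2^{j_S-j_{S'}}(2z_{S'}+o_{S',i})\big\rfloor\qquad(i\in S'). \tag{4.9}$$

**Step 1: counting.** There are at most $(2k+1)^{3k+2}$ trees, $(J+1)^{2k+1}$ choices of levels, and $B^d$ values of $[y_0]_b$. Since $S$ is connected at level $j_S$, each single entry $o_{S,i}$ has at most $(4kB+2)^d$ possible values. The leaf patterns have $k+1$ entries in total.

Choose the other patterns from the leaves upwards. Suppose the pattern of a child $S'$ of $S$ is fixed, and consider the vector of differences $(o_{S,i}-o_{S,\min S'})_{i\in S'}$. By (4.9), in each coordinate it is a function of $2z_{S'}$ with period $2^{j_{S'}-j_S}$. Each floor in (4.9) jumps once per period. Hence this vector has at most $(k+2)^d$ possible values.

Together with the single entry $o_{S,\min S'}$, it determines $o_{S,i}$ for all $i\in S'$. There are at most $2k$ children. The number of cells is therefore at most $(C(k+1)BJ)^{C(k+1)}\le\Lambda^{CL}$.

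**Step 2: product structure.** Fix a cell and a member $y^*$. Condition (4.9) is equivalent to
$$o_{S,i}=\lfloor2^{j_S-j_{S'}}(2p_{S'}+o_{S',i})\rfloor\qquad(i\in S').$$
Let $R_{S'}$ be the set of its solutions $p_{S'}$. A single index $i$ already confines it to a cube of the stated size. Let $R_I=\{z:\lfloor2^{b-j_I}z\rfloor=[y_0^*]_b\}$.

The offsets $p_S$ determine the anchors, and $y_i=z_S+o_{S,i}/2$ for the leaf $S$ containing $i$. This proves injectivity.

Conversely, take any $(p_S)\in\prod_SR_S$ and define $z_S$ and $y$ by these formulas. Induction from the leaves, using (4.9), gives $[y_i]_{j_S+1}=2z_S+o_{S,i}$ whenever $i\in S$. At both levels $j_S$ and $j_S+1$, the positions of the members of $S$ are thus a translate of those for $y^*$.

It follows that $S$ is connected at level $j_S$ and, unless it is a leaf, splits into the prescribed children at level $j_S+1$. By induction from the root, $y$ has the same clusters and levels as $y^*$. Since $o_{S,\min S}\in\{0,1\}^d$, its anchors are the $z_S$. Its patterns and $[y_0]_b$ therefore agree with those of $y^*$ as well. ∎

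Fix a cell $\mathcal C$ and a member $y^*$ with offsets $p_S^*$. Introduce the coordinates
$$\tau_S(y)=\frac{2^{-j_S}(p_S-p_S^*)}{r_S}\in(-1,1)^d,$$
where the difference is taken within the cube of Lemma 4.1. Then, modulo $\mathbb Z^d$,
$$hy_i=hy_i^*+t_i(\tau(y)),\qquad t_i(\tau):=\sum_{S\ni i}r_S\tau_S .$$

Let $\mathcal V\subset\mathbb T^d$ be the set of vertices of the pixels $Q_{y_i^*}$. Its cardinality $\ell$ is at most $2^d(K+1)$.

If $i\in S$ and $i'\notin S$, these indices are not linked at the level with mesh size $r_S$. The corresponding closed pixels thus have distance at least $Br_S$. In particular, pixels sharing a vertex belong to the same leaf. We may therefore set $t_x=t_i$ for every vertex $x$ of $Q_{y_i^*}$.

The clusters containing exactly one of two given indices form two chains, and $r_S$ at least halves from parent to child. Summing geometric series gives, for all complex $\tau$ and $x,x'\in\mathcal V$,
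$$|t_x(\tau)|\le\frac{C|\tau|_\infty}B,\qquad|t_x(\tau)-t_{x'}(\tau)|\le\frac{C|\tau|_\infty}B\operatorname{dist}(x,x'). \tag{4.10}$$

### 4.4 Analyticity of the averaged kernel

For $y\in\mathcal C$ and a continuous piecewise multilinear field $v$, put
$$\zeta(y,v)=\big(t_x+v(x+t_x)\big)_{x\in\mathcal V}\in\mathbb R^{d\ell},\qquad t_x=t_x(\tau(y)).$$
The points $x+t_x$ are grid points, and they are distinct by (4.10). The vector $\zeta(y,V)$ is Gaussian with mean $(t_x)_x$. Its $d$ component vectors are independent, each with covariance $\sigma^2\Gamma(x+t_x-x'-t_{x'})$.

**Lemma 4.2.** *There is a holomorphic map $\tau\mapsto\phi_\tau\in L^1(\mathbb R^{d\ell};\mathbb C)$ on the polydisc $|\tau|_\infty<2$, with $\|\phi_\tau\|_{L^1}\le C^\ell$, such that $\phi_{\tau(y)}$ is the density of $\zeta(y,V)$ for every $y\in\mathcal C$.*

*Proof.* Choose $x_0\in\mathcal V$ and a minimum spanning tree of $\mathcal V$ for the distance on the torus. For an edge $e=(x,x')$ of length $|e|$, put $\partial_ef=(f(x)-f(x'))/|e|$. Also put $\partial_0f=f(x_0)$. These $\ell$ functionals form a basis of the dual of $\mathbb R^{\mathcal V}$. Define
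$$\Sigma(\tau)_{ee'}=(\partial_e\otimes\partial_{e'})\big[\Gamma(x+t_x(\tau)-x'-t_{x'}(\tau))\big].$$

**Step 1: $\Sigma(0)\ge c\ell^{-2}\,\mathrm{Id}$.** For $\theta\in\mathbb R^\ell$, regard $\eta=\sum_e\theta_e\partial_e$ as a signed measure on the grid. Its Fourier coefficients are $2^J$-periodic. For $|\xi|_\infty\le2^{J-1}$ we have
$$\sum_{l\in\mathbb Z^d}(1+|\xi+2^Jl|)^{-d-2}\le C(1+|\xi|)^{-d-2}.$$
So (4.5) gives
$$\theta^\top\Sigma(0)\theta=\sum_\xi\hat\Gamma(\xi)|\hat\eta(\xi)|^2\ge c\|\eta\|_{H^{-1-d/2}}^2 .$$

Removing an edge $e$ splits $\mathcal V$ into two parts. By minimality of the tree, their distance is at least $|e|$. Let $A_e$ be the $|e|/2$-neighbourhood of the part not containing $x_0$. Let $f_e$ be $|e|1_{A_e}$ convolved with a standard mollifier of radius $|e|/4$.

Then $f_e$ equals $|e|$ on that part and vanishes on the other. Hence $\eta(f_e)=\pm\theta_e$. Moreover,
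$$\|f_e\|_{H^{1+d/2}}\le C|e|^{-d/2}\|1_{A_e}\|_{L^2}\le C\ell^{1/2}.$$
Also $\eta(1)=\theta_0$. Thus every $\theta_e^2$ is at most $C\ell\,\theta^\top\Sigma(0)\theta$. Summing proves the claim.

**Step 2: $|\Sigma(\tau)_{ee'}|\le CJ$ for $|\tau|_\infty\le cB$.** By (4.10), we may assume $|t_x-t_{x'}|\le\operatorname{dist}(x,x')/4$. Let $s\in\mathbb R^d$ be any representative of $x-x'$. If $w=s+t_x-t_{x'}+u$ with $u\in\mathbb C^d$ and $|u|\le4\cdot2^{-j}$, then
$$\operatorname{Re}(w\cdot w)\ge|s|^2/4-C4^{-j}.$$
Summing over $s$ shows that $|g_j|\le C$ on the complex ball of radius $4\cdot2^{-j}$ about $x+t_x-x'-t_{x'}$. On the concentric ball of radius $3\cdot2^{-j}$, its first and second derivatives are bounded by $C2^j$ and $C4^j$.

The endpoints of an edge $e$ give arguments that differ, modulo $\mathbb Z^d$, by at most $5|e|/4$. If $|e|\le2^{-j}$, write the difference as an integral of a derivative. If $|e|>2^{-j}$, estimate its two terms separately. In either case $\partial_e$ costs a factor of at most $C2^j$, as does $\partial_0$. Each summand $4^{-j}g_j$ therefore contributes at most $C$.

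**Step 3: the density.** Let $|\tau|_\infty<2$. Step 2 and the Schwarz lemma give $|\Sigma(\tau)_{ee'}-\Sigma(0)_{ee'}|\le CJ/B$. With Step 1, the matrix
$$E(\tau)=\Sigma(0)^{-1/2}\Sigma(\tau)\Sigma(0)^{-1/2}-\mathrm{Id}$$
satisfies $\|E(\tau)\|\le C\ell^3J/B\le1/4$.

Apply the fixed linear change of variables $\sigma^{-1}\Sigma(0)^{-1/2}(\partial_e)_e$ to each of the $d$ components. By (4.10), the transformed mean $\mu(\tau)$ satisfies $|\mu(\tau)|\le C\ell^{3/2}/(\sigma B)\le1$. In these variables, define
$$\phi_\tau(z)=\frac{\det(\mathrm{Id}+E)^{-d/2}}{(2\pi)^{d\ell/2}}\exp\Big(-\frac12\sum_{i=1}^d(z_i-\mu_i)^\top(\mathrm{Id}+E)^{-1}(z_i-\mu_i)\Big).$$
The power of the determinant is defined through the power series of $\log(\mathrm{Id}+E)$. This expression is holomorphic in $\tau$, and it is the required density at $\tau=\tau(y)$. Since $\|(\mathrm{Id}+E)^{-1}-\mathrm{Id}\|\le1/3$, it is bounded by $C^\ell e^{-|z|^2/4}$. Changing variables back preserves the $L^1$ norm. ∎

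**Lemma 4.3.** *For each cell $\mathcal C$ there is a real polynomial $F_{\mathcal C}$ of degree at most $m$ with*
$$|\bar\kappa(y)-F_{\mathcal C}(\tau(y))|\le C^K2^{-\Lambda^4}\qquad\text{for all }y\in\mathcal C.$$

*Proof.* Let $v$ be continuous and piecewise multilinear with $\|v\|<\delta$. On the fixed pixel $Q_{y_i^*}$, the map $\Psi_i(s)=\Phi_v(s+t_i)$ is the identity plus the multilinear interpolant of $\zeta(y,v)$. By (4.3),
$$\kappa^v(y)=\int_{Q_{y_0^*}}T_k^0\big[1_{\Psi_1(Q_{y_1^*})},\dots,1_{\Psi_k(Q_{y_k^*})}\big](\Psi_0(s))\,ds .$$
Hence $\kappa^v(y)=H(\zeta(y,v))$, with *one* function $H$ for all $y\in\mathcal C$.

For each $y$, the affine map $v\mapsto\zeta(y,v)$ is onto and therefore open. Since $\kappa^v(y)$ is continuous in $v$, the function $H$ is defined and continuous on an open set. Extend it by zero. It is then measurable, with $|H|\le2(e/\rho)^k$.

By Lemma 4.2, $F(\tau)=\int H\phi_\tau$ is holomorphic and bounded by $C^K$ on $|\tau|_\infty<2$. Also,
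$$|\bar\kappa(y)-F(\tau(y))|=\big|\mathbb E[1_{\Omega^c}H(\zeta(y,V))]\big|\le C^Ke^{-\Lambda^4}.$$
On the unit polydisc, the Taylor polynomial of $F$ of total degree $m$ has error at most $C^K2^{-m}$. Take the real parts of its coefficients. ∎

### 4.5 The surrogate space

For $k\le K$, a cell $\mathcal C$ and a multi-index $\nu=(\nu_S)_S$ with $|\nu|\le m$, define
$$W_{\mathcal C,\nu}(a)=\sum_{y\in\mathcal C}\tau(y)^\nu\,a_{y_1}\cdots a_{y_k}1_{Q_{y_0}}.$$
Let $\mathcal W$ be the span of these maps. There are at most $(m+1)^{d(2K+1)}$ multi-indices per cell, so the total number of maps is at most $\Lambda^{CL}$. By (4.1), (4.4) and Lemma 4.3,
$$\inf_{W\in\mathcal W}\|P-W\|_n\le C^Kn^{K+1}2^{-\Lambda^4}\le e^{C\Lambda^2}2^{-\Lambda^4}\le e^{-\Lambda^3}.$$
This proves (4.8). Together with (4.7), it gives the error bound of Theorem 3.2.

It remains to evaluate $W_{\mathcal C,\nu}$. For a child $S'$ of $S$, define the strided convolution
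$$(\mathsf C_{S'}u)(z)=\sum_{p\in R_{S'}}\tau_{S'}(p)^{\nu_{S'}}\,u(2^{j_{S'}-j_S}z+p),\qquad z\in\mathbb Z_{2^{j_S}}^d.$$
Its windows are disjoint by Lemma 4.1, so its matrix has at most $n$ nonzero entries. Starting from the leaves, compute
$$u_S(z)=\prod_{i\in S\setminus\{0\}}a_{z+o_{S,i}/2}\quad\text{for a leaf},\qquad u_S=\prod_{\substack{S'\text{ child of }S\\0\notin S'}}\mathsf C_{S'}u_{S'}\quad\text{otherwise}.$$
Let $I=S_0\supset\dots\supset S_l$ be the clusters containing $0$. Compute
$$U_0=1_{R_I}\,\tau_I^{\nu_I}\,u_I,\qquad U_i=u_{S_i}\,\mathsf C_{S_i}^\top U_{i-1}\quad(1\le i\le l).$$
The anchor of $S_l$ is $y_0$. The product structure in Lemma 4.1 and the distributive law give $U_l=W_{\mathcal C,\nu}(a)$. There are $O(K)$ steps with fixed filters, each of cost $O(n)$. This completes the proof of Theorem 3.2. ∎

## 5 Construction of surrogates from data

### 5.1 Proof of Theorem 3.3

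Interpolating $\mathcal G$ directly could amplify the error $\varepsilon$ by a factor of order $\dim\mathcal W$. We interpolate $P$ instead, for which the much stronger bound (4.8) holds.

**Step 1: interpolation.** We use the classical choice of nodes by a maximal determinant. Let $W_1,\dots,W_D$ be a basis of $\mathcal W$. By compactness, there are $a_i\in\mathcal B_n$ and $\psi_i$ in the unit ball of $\mathcal Y_n$ that maximize $|\det(\langle W_l(a_i),\psi_i\rangle)_{i,l}|$. The maximum is positive. By Cramer's rule, the associated Lagrange basis satisfies $\|W_i^*\|_n\le1$. Thus
$$\Big\|P-\sum_i\langle P(a_i),\psi_i\rangle W_i^*\Big\|_n\le(1+D)e^{-\Lambda^3}.$$

**Step 2: replacing derivatives by values.** Let $I_m$ denote interpolation at the Chebyshev nodes $\lambda_0,\dots,\lambda_m\in[-1,1]$, and write $\mathcal LI_mf=\sum_j\beta_jf(\lambda_j)$. The Lagrange polynomials are bounded by $2$ on $[-1,1]$. By Markov's inequality, their $k$-th derivatives are bounded by $2m^{2k}$. Hence (4.1) gives $|\beta|_1\le\Lambda^{CL}$.

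If $f$ is holomorphic and bounded by $2$ on $\mathcal U$, then $|f-I_mf|\le Ce^{-cm}$ on a fixed small Bernstein ellipse. Cauchy's estimates at zero give
$$|\mathcal Lf-\mathcal LI_mf|\le C^Ke^{-cm}\le e^{-\Lambda^3}.$$

**Step 3: sampling the average.** Draw independent copies $V_1,\dots,V_R$ of $V$, and put
$$\tilde{\mathcal G}=\sum_{i=1}^DW_i^*\,\frac1R\sum_{r:\,\|V_r\|<\delta}\ \sum_{j=0}^m\beta_j\langle\mathcal G^{V_r}(\lambda_ja_i),\psi_i\rangle .$$
This uses at most $N=D(m+1)R$ evaluations of $\mathcal G$, at the inputs $\lambda_ja_i\circ\Phi_{V_r}^{-1}$.

By Step 2, the mean of the $i$-th coefficient is within $e^{-\Lambda^3}$ of $\langle P(a_i),\psi_i\rangle$. Its standard deviation is at most $2|\beta|_1R^{-1/2}$. Evaluation errors of size $1/N\le R^{-1/2}$ change it by at most the same amount. Therefore
$$\mathbb E\|\mathcal G-\tilde{\mathcal G}\|_n\le\varepsilon/3+(1+2D)e^{-\Lambda^3}+4D|\beta|_1R^{-1/2}.$$
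With $R=\lceil(12D|\beta|_1/\varepsilon)^2\rceil$, the right side is at most $\varepsilon$ and $N\le\Lambda^{CL}$. ∎

### 5.2 Proof of Theorem 3.4

We use a leave-one-out argument in the spirit of [21]. Add an independent $(N+1)$-st observation. By exchangeability, the risk is the expected average, over $i$, of the squared error at $a_i$ when observation $i$ is omitted. Condition on the inputs.

Let $X_iW=W(a_i)$, and factor the common kernel of the $X_i$ out of $\mathcal W$. Put $A=\sum_iX_i^*X_i$ and $H_i=X_iA^{-1}X_i^*$. Then $\sum_i\operatorname{tr}H_i\le D:=\dim\mathcal W$. At most $2D$ indices have $\operatorname{tr}H_i>1/2$. Each contributes a squared error of at most $4$, because of the projection onto the unit ball.

For the other indices, $A-X_i^*X_i\ge A/2$. Without noise, the leave-one-out residual is $(\mathrm{Id}-H_i)^{-1}r_i$, where $r_i$ is the residual of the fit to all noiseless data. Its squared norm is at most $4\|r_i\|^2$, and Theorem 3.2 gives $\sum_i\|r_i\|^2\le(N+1)\varepsilon^2$. The noise adds at most
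$$\varsigma^2\operatorname{tr}\big(X_i(A-X_i^*X_i)^{-1}X_i^*\big)\le2\varsigma^2\operatorname{tr}H_i$$
to the expected squared error. The projection does not increase the error. Summing over $i$ and dividing by $N+1$ proves the claim. ∎

## 6 Proof of Theorem 3.5

The upper bound is Theorem 3.3.

### 6.1 An auxiliary result

The next lemma is a version of Kunsch's bound for randomized methods by Bernstein numbers [22].

**Lemma 6.1.** *Let $Z$ be a $D$-dimensional space of real functionals on $\mathcal B$ on which $\|\cdot\|_n$ is a norm. Suppose $\mathfrak C$ contains the ball $\mathcal K\subset Z$ of radius $\beta>128\varepsilon$ about zero. Then $N(n,\varepsilon;\mathfrak C)>D/2$, and no linear space of dimension less than $D$ approximates $\mathfrak C$ to accuracy $\varepsilon$.*

*Proof.* The second statement is the classical theorem on widths of balls [23, Ch. II].

For the first, fix the random choices of a method with at most $D/2$ queries. Let $A\subset\frac12\mathcal K$ be the set on which its error is at most $\beta/64$. Draw $F$ uniformly from $\mathcal K$. Each answer is one linear measurement of $F$. By Fubini's theorem, applied query by query, the conditional law of $F$ given the answers is uniform on a section of $\mathcal K$. That section is parallel to a subspace $Z'$ of dimension at least $D/2$.

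If the section contains a point $F_0\in A$, then it contains $F_0+\frac12(\mathcal K\cap Z')$. Its intersection with $A$ lies in $F_0+\frac1{32}(\mathcal K\cap Z')$, since all its points produce the same output. Hence
$$|A|\le16^{-D/2}|\mathcal K|=2^{-D}|\tfrac12\mathcal K|.$$
The mean error over $\frac12\mathcal K$ is therefore at least $\beta/128$. Average over the random choices of the method. ∎

In Sections 6.2 and 6.3, let $k$ be the largest power of two not exceeding $L/8$. Then $4^k\le\varepsilon^{-1/4}$.

### 6.2 Polynomials in local averages

Take a dyadic grid with $n_0\le n$ cubes, and select $k$ disjoint groups of $\lfloor n_0/k\rfloor$ cubes each. Let $Z$ consist of the $k$-linear forms whose $i$-th argument is the vector of averages of $a$ over the cubes in group $i$. Then $\dim Z=\lfloor n_0/k\rfloor^k$.

Splitting each argument into real and imaginary parts gives $|F(a)|\le4^k\|F\|_n$ for $F\in Z$ and complex $a$ with $\|a\|_\infty\le2$. With $n_0=n$, Lemma 6.1 yields $N(n,\varepsilon;\mathfrak H)\ge n^{cL}$.

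A change of variables shows that replacing $a\in\mathcal B$ by $a\circ\Phi_v^{-1}$ changes each average by at most $Cn_0\|v\|$. Hence
$$|F(a\circ\Phi_v^{-1})-F(a)|\le Ckn_0\|F\|_n\|v\|.$$
Now choose $n_0$ as the largest power of $2^d$ not exceeding $\varepsilon^{-1/2}$. Lemma 6.1 then applies to $\mathfrak G$, with $D\ge\varepsilon^{-k/4}$. If $\log_2n\le1/\varepsilon$, we obtain $D\ge\Lambda^{k/8}$. This proves both lower bounds for $\mathfrak G$ in that range.

### 6.3 Polynomials in the energies of frequency bands

Assume $\log_2n>1/\varepsilon$. Let $A$ be a power of two between $C_0k^6$ and $2C_0k^6$, with $C_0$ large. Put
$$p=\Big\lfloor\frac J{2k\log_2(4A)}\Big\rfloor\ge(\log_2n)^{1/2},\qquad\lambda_l=(4A)^{2l}\le2^J\quad(1\le l\le kp).$$
Fix a smooth, radial, nonincreasing function $\chi$ that equals $1$ for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. The multipliers
$$\chi_l(\xi)=\chi\big(\xi/(A\lambda_l)\big)-\chi(2A\xi/\lambda_l)$$
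have disjoint supports, and $\chi_l=1$ on the band $\lambda_l/A\le|\xi|\le A\lambda_l$. Define $E_l(a)=\int a\,\chi_l(D)a$. By Parseval's identity, $|E(a)|_1\le\|a\|_{L^2}^2$, also for complex $a$.

**Step 1: stability.** We use the commutator theorem of Calderón, Coifman and Meyer [24, §3.6]. It states that a pseudodifferential operator $T$ of class $S^1_{1,0}$ satisfies
$$\|[w,T]\|_{L^2\to L^2}\le C\|w\|_{W^{1,\infty}},$$
with $C$ depending on finitely many symbol seminorms. The theorem holds on $\mathbb T^d$ by localization.

For any choice of signs, $\mathsf M=\sum_l\pm\chi_l(D)$ is self-adjoint and of class $S^0_{1,0}$, with uniform bounds. For real Lipschitz $a$, put $a_s=a\circ\Phi_{sv}^{-1}$ and $w=v\circ\Phi_{sv}^{-1}$. Then $\partial_sa_s=-w\cdot\nabla a_s$. Integration by parts and the skew-adjointness of $\partial_j\mathsf M$ give
$$\frac d{ds}\langle\mathsf Ma_s,a_s\rangle=2\langle(\operatorname{div}w)\mathsf Ma_s,a_s\rangle+\sum_{j=1}^d\langle[w_j,\partial_j\mathsf M]a_s,a_s\rangle .$$
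Integrate over $s\in[0,1]$, maximize over the signs, and use density in $L^2$. We obtain
$$|E(a\circ\Phi_v^{-1})-E(a)|_1\le C\|v\|\qquad(a\in\mathcal B). \tag{6.1}$$

Split the indices $l$ into $k$ groups of size $p$. For $\theta\in\mathbb R^{p^k}$, put
$$F_\theta(a)=k^k\sum_{l_1,\dots,l_k}\theta_{l_1\dots l_k}E_{l_1}(a)\cdots E_{l_k}(a),$$
where $l_i$ runs through group $i$. By the arithmetic-geometric mean inequality, this polynomial in $E$ is bounded by $|\theta|_\infty|E|_1^k$. By Cauchy's estimate, it is $2^k|\theta|_\infty$-Lipschitz on the unit ball of $\ell^1$. With (6.1), this shows that $F_\theta\in\mathfrak G$ whenever $|\theta|_\infty\le c4^{-k}$.

**Step 2: test inputs.** Choose $(l_1,\dots,l_k)$ with $|\theta_{l_1\dots l_k}|=|\theta|_\infty$. Let $a=\sum_ia_i\in\mathcal B_n$, where
$$a_i(x)=1_{[(i-1)/k,\,i/k)}(x_1)\,(-1)^{\lfloor\lambda_{l_i}x_1\rfloor}.$$
Then $\|a_i\|_{L^2}^2=1/k$. The function $a_i$ has a periodic primitive bounded by $1/\lambda_{l_i}$, so its energy below band $l_i$ is at most $C/A^2$. Also, $\|a_i(\cdot+se_1)-a_i\|_{L^2}^2\le4\lambda_{l_i}|s|$. Averaging this over $|s|\le1/(A\lambda_{l_i})$ shows that the energy above the band is at most $C/A$.

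Replacing each $a_i$ by its Fourier projection onto its band therefore changes $a$ by at most $CkA^{-1/2}$ in $L^2$. By Parseval's identity,
$$\Big|E(a)-\frac1k\sum_ie_{l_i}\Big|_1\le CkA^{-1/2}\le\frac1{4k^2},$$
where the $e_l$ are unit vectors. Expanding the product gives
$$|F_\theta(a)|\ge|\theta|_\infty\Big(2-\big(1+\tfrac1{4k}\big)^k\Big)\ge\tfrac12|\theta|_\infty .$$
Lemma 6.1 now applies with $\beta=c4^{-k}$ and $D=p^k\ge\Lambda^{k/4}$. This completes the lower bounds for $\mathfrak G$.

### 6.4 Lipschitz operators

Fix a small $\beta=\beta(d)>0$. For a pixel function $g$ with values $\pm1$, define
$$\Delta_g(a)=\inf_{\|v\|\le\delta_0}\big(\|a-g\circ\Phi_v\|_{L^1}+\|v\|\big),\qquad F_g=\max\{0,\beta-\Delta_g\}.$$
Then $F_g$ is $1$-Lipschitz in $L^1$, hence in $L^2$, and $F_g(g)=\beta$.

If $\Delta_g(a)<\beta$ and $\|w\|\le\beta$, composing a near minimizer with $\Phi_w^{\pm1}$ gives $\Delta_g(a\circ\Phi_w^{\pm1})\le\Delta_g(a)+C\|w\|$. Hence $|F_g(a\circ\Phi_w^{-1})-F_g(a)|\le C\|w\|$ for all $a\in\mathcal B$. The same bound is trivial for $\|w\|>\beta$. Thus $\pm F_g/C\in\mathfrak L$.

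The set $\{\|v\|\le\beta\}$ has a $\sqrt\beta h$-net in the supremum norm with at most $C\exp(C\beta^{d/2}n)$ elements [25]. Replacing $v$ by a nearest net point changes $g\circ\Phi_v$ on a set of measure at most $C\sqrt\beta$. So $F_g(a)>0$ implies $\langle g,a\circ\Phi_v^{-1}\rangle\ge1/2$ for some net point $v$.

Choose the signs of $g$ independently and uniformly. For fixed $a$ and $v$, Hoeffding's inequality bounds the probability of the last event by $e^{-n/8}$. For small $\beta$, a union bound gives $\mathbb P(F_g(a)>0)\le Ce^{-n/16}$.

Apply this to the queries that a method makes when all its answers are zero. If $CNe^{-n/16}\le1/2$, then with probability at least $1/2$ it cannot distinguish $F_g/C$ from $-F_g/C$. Its worst-case expected error is then at least $c\beta>\varepsilon$. Thus $N(n,\varepsilon;\mathfrak L)\ge e^{cn}$. ∎

## 7 Examples

Let $\bar a\in C^{0,\beta}(\mathbb T^d)$ with $0<\beta\le1$ and $\min\bar a>1$, and let $f\in L^2(\mathbb T^d)$. In this section, constants may depend on the data and the domain. The input $a\in\mathcal B$ is merely measurable.

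We use the Meyers estimate [26]: for both problems below there is $p>2$ such that $\|\nabla u\|_{L^p}\le C$, uniformly in $a\in\mathcal B$. Put $\gamma=\min\{\beta,1/2-1/p\}$.

### 7.1 Diffusion equation on the torus

Assume $\int f=0$ and fix $e\in\mathbb R^d$. Let $u=u(a)\in H^1(\mathbb T^d)$ solve
$$-\nabla\cdot\big((\bar a+a)(\nabla u+e)\big)=f,\qquad\int_{\mathbb T^d}u=0.$$
The case $e=0$ is the model problem of [1]. The case $f=0$ is the cell problem of periodic homogenization.

**Proposition 7.1.** *After division by a constant, the operators $a\mapsto u$ and $a\mapsto\partial_ju$ satisfy (H), (S) and (C) for some $\rho>0$.*

*Proof.* For $\rho<\min\bar a-1$, the problem is uniformly coercive on the complex $\rho$-neighbourhood of $\mathcal B$. The Lax–Milgram lemma and the holomorphy of operator inversion give (H). By Hölder's inequality,
$$\|\nabla(u(a)-u(a'))\|_{L^2}\le C\|(a-a')(\nabla u(a)+e)\|_{L^2}\le C\|a-a'\|_{L^1}^{1/2-1/p}.$$
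This gives (C).

For (S), write $\Phi=\Phi_v$ and $\hat u=u(a\circ\Phi^{-1})\circ\Phi$. Put $A_v=\det(D\Phi)\,D\Phi^{-1}D\Phi^{-\top}$. For all test functions $w$,
$$\int(\bar a\circ\Phi+a)A_v(\nabla\hat u+D\Phi^\top e)\cdot\nabla w=\int f\,(w\circ\Phi^{-1}). \tag{7.1}$$
The rough function $a$ appears undeformed in this equation. The other terms satisfy
$$\|A_v-\mathrm{Id}\|_\infty\le C\|v\|,\qquad\|\bar a\circ\Phi-\bar a\|_\infty\le C\|v\|^\beta,\qquad\|w\circ\Phi^{-1}-w\|_{L^2}\le C\|v\|\,\|\nabla w\|_{L^2}.$$
Subtracting the equation for $u$, we find that $g=\hat u-u$ satisfies
$$\Big|\int(\bar a+a)\nabla g\cdot\nabla w\Big|\le C\|v\|^\beta\|\nabla w\|_{L^2}. \tag{7.2}$$

Take $w=g$. Since $\int\hat u\det D\Phi=0$, we also have $|\int g|\le C\|v\|$. Therefore $\|g\|_{H^1}\le C\|v\|^\beta$. Finally, $(\nabla u(a\circ\Phi^{-1}))\circ\Phi=D\Phi^{-\top}\nabla\hat u$, which gives (S) for the derivatives. ∎

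### 7.2 Diffusion equation on a Lipschitz domain

Let $\mathrm D$ be a Lipschitz domain with closure in $(0,1)^d$, for instance a possibly nonconvex polygon. Let $u\in H_0^1(\mathrm D)$ solve $-\nabla\cdot((\bar a+a)\nabla u)=f$, and extend $u$ by zero.

**Proposition 7.2.** *The conclusion of Proposition 7.1 holds for this problem.*

*Proof.* Conditions (H) and (C) follow as before. For (S), it suffices to treat small $s=\|v\|>0$. Now $\hat u\in H_0^1(\Phi^{-1}(\mathrm D))$, and (7.2) holds for $w$ compactly supported in $\mathrm D\cap\Phi^{-1}(\mathrm D)$.

Choose a cutoff $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le1/s$. Let it vanish where $\operatorname{dist}(x,\mathrm D^c)\le2s$ and equal $1$ where this distance is at least $3s$.

The function $g=\hat u-u$ vanishes outside the $s$-neighbourhood of $\mathrm D$. Apply the Poincaré inequality on a strip $\mathcal S$ of width $Cs$ around $\partial\mathrm D$. Since $|\mathcal S|\le Cs$, the Meyers estimate gives
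$$\|\nabla((1-\chi)g)\|_{L^2}\le C\|\nabla g\|_{L^2(\mathcal S)}\le Cs^{1/2-1/p}.$$
Taking $w=\chi g$ in (7.2) now yields $\|\nabla g\|_{L^2}^2\le Cs^\gamma(\|\nabla g\|_{L^2}+s^\gamma)$. Thus $\|g\|_{H^1}\le Cs^\gamma$, and (S) follows as before. ∎

Corollary 3.6 therefore applies to both problems. The solution and its gradient can be learned to expected $L^2$ error $\varepsilon$, uniformly over all $n$-pixel coefficients in $\mathcal B$, from $(\varepsilon^{-1}\log_2 n)^{C\log(1/\varepsilon)}$ solves. The method needs the constants in (H), (S) and (C), but no other knowledge of the equation, the data or the domain.

## 8 Concluding remarks and further developments

At fixed accuracy, deformation stability reduces the cost of learning a holomorphic operator from a power of $n$ to a power of $\log n$. It also forces the operator to be close to a multiscale convolutional network. The gain concerns the regime in which $n$ is much larger than a power of $1/\varepsilon$. We make no claim about improved rates on a fixed ball of smooth inputs, and we have not optimized the constants.

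The method of Theorem 3.3 is randomized, and we have not shown that its interpolation nodes can be found efficiently. Whether a deterministic method attains the same bound remains open. The lower bounds apply to the operator classes and not to an individual equation. Their dependence on $\log n$ comes from operators that behave independently on different scales. It would be interesting to find a condition relating the scales that removes the dependence on $n$ entirely.

## References

1. L. Herrmann, C. Schwab, J. Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. arXiv:2207.04950.
2. B. Adcock, N. Dexter, S. Moraga. Optimal approximation of infinite-dimensional holomorphic functions. arXiv:2305.18642.
3. N. Reinhardt, S. Wang, J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582.
4. L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.
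5. Y. Li, G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.
6. S. Lanthaler, A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
7. S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819.
8. K. Bhattacharya, N. Kovachki, A. Rajan, A. M. Stuart, M. Trautner. Learning homogenization for elliptic operators. arXiv:2306.12006.
9. F. Schäfer, H. Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. arXiv:2110.05351.
10. N. Boullé, D. Halikias, A. Townsend. Elliptic PDE learning is provably data-efficient. arXiv:2302.12888.
11. J. Chen, D. Sanz-Alonso. Convergence rates for learning pseudo-differential operators. arXiv:2601.04473.
12. A. Eskenazis, P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *Proc. STOC*, 2022.
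13. S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.* 65 (2012).
14. A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under geometric stability. *Proc. NeurIPS*, 2021.
15. A. Cohen, C. Schwab, J. Zech. Shape holomorphy of the stationary Navier–Stokes equations. *SIAM J. Math. Anal.* 50 (2018).
16. H. Harbrecht, C. Schwab. Neural shape operator surrogates – expression rate bounds. arXiv:2604.18012.
17. L. Gårding. Note on continuous representations of Lie groups. *Proc. Natl. Acad. Sci. USA* 33 (1947). E. Nelson. Analytic vectors. *Ann. of Math.* 70 (1959).
18. R. Beals. Characterization of pseudodifferential operators and applications. *Duke Math. J.* 44 (1977). H. O. Cordes. On pseudodifferential operators and smoothness of special Lie-group representations. *Manuscripta Math.* 28 (1979).
19. L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73 (1987).
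20. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
21. J. Forster, M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64 (2002).
22. R. J. Kunsch. Bernstein numbers and lower bounds for the Monte Carlo error. In *Monte Carlo and Quasi-Monte Carlo Methods*, Springer, 2016.
23. A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
24. M. E. Taylor. *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser, 1991.
25. A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14 (1959).
26. N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17 (1963). K. Gröger. A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.* 283 (1989).
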